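\documentclass[12pt, a4paper]{article}
\usepackage{amsmath, amsthm, amssymb, bm, enumitem, natbib}
\usepackage{algorithm, algpseudocode}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\xvec}{\bm{x}}
\newcommand{\xmat}{\bm{X}}
\newcommand{\bvec}{\bm{\beta}}
\newcommand{\uvec}{\bm{u}}
\newcommand{\vvec}{\bm{v}}
\newcommand{\eps}{\bm{\varepsilon}}
\newcommand{\Cmat}{\mathbf{C}}
\newcommand{\Kmat}{\bm{K}}
\newcommand{\Hmat}{\widetilde{\bm{H}}}
\newcommand{\Gam}{\bm{\Gamma}}
\newcommand{\Mset}{\mathcal{M}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Aset}{\mathcal{A}}
\newcommand{\Dset}{\mathcal{D}}
\newcommand{\Fset}{\mathcal{F}}
\newcommand{\Oset}{\mathcal{O}}
\newcommand{\Jset}{\mathcal{J}}
\newcommand{\Iset}{\mathcal{I}}
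\newcommand{\Eset}{\mathcal{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title{Oracle Tests of High Dimensional Generalized Linear Models Below the
Variable Selection Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial penalized Wald, score, and likelihood ratio tests have the same local
power as tests that know which $s$ nuisance coefficients are nonzero. Existing
proofs of this fact recover the support, which requires signals of order at
least $\sqrt{\log p/n}$; the guarantee for two-step local linear approximation
requires $\sqrt{s\log p/n}$. We show that the signal strength needed for the
tests does not depend on $p$. For a hypothesis with $r$ constraints, we give a
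polynomial time algorithm whose three statistics have the oracle noncentral
chi-square approximation once the signals exceed a multiple of
$\sqrt{\log(rs)/n}$ and are of larger order than $n^{-1/2}$. The tested
predictors may be correlated with the others. The algorithm sets the threshold
of each predictor according to the bias that its omission would cause. For one
constraint we prove matching lower bounds that apply to every test. The critical
signal strength is $\sqrt{\log s/n}$ when $s\to\infty$ and $s\log p=o(\sqrt n)$,
and it is at least of order $\sqrt{\log p/n}$ once $s\log p$ exceeds a multiple
of $\sqrt n$.
\end{abstract}

\section{Introduction}

Many studies record far more predictors than subjects but ask a question about
only a few of them. In a generalized linear model (GLM) with coefficient vector
$\bvec^*\in\reals^p$, such a question often takes the form of a linear
hypothesis $\text{H}_0:\Cmat\bvec^*_{\Mset}=\bm t$, which places $r$ constraints
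on $m$ prespecified coefficients. If only $s$ of the other coefficients are
nonzero, a natural benchmark is the \emph{oracle test}: the classical test in the
model containing these $s$ predictors and the $m$ tested ones.

\cite{Shi2019} showed that partial penalized tests match this benchmark at
certain local minimizers of a folded-concave penalized likelihood.
\citet[Theorem~5.2]{Jacobson2024} obtained the same conclusion for estimators
that can be computed, namely the two-step local linear approximation (LLA)
solutions, by extending the strong oracle theory of \cite{Fan2014}. That theorem
needs each nonzero nuisance coefficient to be at least of order
$\sqrt{s\log p/n}$. Further LLA steps can reduce the signal strength needed for
selection to $\sqrt{\log p/n}$ \citep{Fan2018}, and iterated LLA has recently
been used for testing in online M-estimation by \cite{Ham2026}. These results,
and those of \cite{Zhu2020} for constrained likelihood ratios, all proceed by
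recovering the support. Support recovery is impossible below the order
$\sqrt{\log p/n}$ \citep{Wainwright2009}, so that order is the limit of the
approach.

Debiased and decorrelated tests need no signal condition
\citep{Zhang2014, VanDeGeer2014, Javanmard2014, Ning2017}, but in general they
are less powerful than the oracle test, because they also adjust for predictors
whose coefficients are zero. For instance, take a linear model with predictor
correlations $0.5^{|j-k|}$ and test an interior coordinate far from the support.
The usual debiased estimator then has about $5/3$ times the oracle variance.

In this paper, we determine how strong the signals must be for oracle power. We
construct reduced and full model estimators, computable in polynomial time, for
which the conclusion of Jacobson's theorem holds when
\begin{equation}
\min_{j\notin\Mset:\,\beta_j^*\neq0}|\beta_j^*|\ \geq\
C\sqrt{\frac{\log\{\omega_n r(s+1)\}}{n}}, \label{eqn:intro}
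\end{equation}
where $\omega_n\to\infty$ arbitrarily slowly. The number of predictors does not
appear in \eqref{eqn:intro}. In ultra-high dimensions the gain is a power of $n$.
If $r=1$, $\log p=n^{1/4}$, and $s=n^{1/8}$, the two-step LLA guarantee requires
signals of order $n^{-5/16}$ and support recovery requires $n^{-3/8}$, whereas
\eqref{eqn:intro} requires $n^{-1/2}\sqrt{\log n}$.

We also show that \eqref{eqn:intro} cannot be improved for $r=1$, apart from the
constant, by any test. Our result uses a stronger design condition than the
restricted eigenvalue condition, though one that standard random designs satisfy,
and it requires $s\log p=o(\sqrt n)$. Our lower bounds show that neither can
simply be dropped: without them, signals of order $\sqrt{\log p/n}$ are again
necessary.

The proof rests on the observation that a test does not need the whole support.
Omitting a weak predictor is harmful only if the omission biases the tested
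contrasts, and in a well-conditioned design few predictors can cause much bias.
We rank the predictors by this potential bias and give the one of rank $R$ a
threshold of order roughly $\sqrt{\log R/n}$. The ranking changes whenever a
predictor enters the model, so it depends on the data. We control this dependence
by confirming each entry on a separate part of the sample. The final tests use
all of the observations.

Several ingredients have precedents. Double selection \citep{Belloni2014} and
correlated predictor screening \citep{Lan2016} add predictors that are correlated
with the tested one. They do so whether or not the coefficients are zero, and so
give up oracle power. Priors and penalties that favor likely confounders were
proposed by \cite{Wang2012}, \cite{Ertefaie2018}, and \cite{Antonelli2019}; these
are the methods closest in spirit to ours. Our thresholds form a weighted
Bonferroni rule \citep[see][]{Genovese2006}, and confirmation on held-out data
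goes back at least to \cite{Wasserman2009}. What is new here, to our knowledge, is
the oracle guarantee under \eqref{eqn:intro} and its optimality.

Section~\ref{sec:tests} reviews the tests and Section~\ref{sec:algo} presents the
algorithm. Section~\ref{sec:selection} describes the model it selects.
Section~\ref{sec:asymptotics} contains the main theorem,
Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:conclusion} some
closing remarks. Proofs and a verification of the design conditions are in the
appendices.

\subsection*{Notation}
A prime denotes the transpose of a vector or matrix. We write $\norm{\cdot}_q$
for the $\ell_q$-norm of a vector, $\norm{\cdot}_2$ for the spectral norm of a
matrix, and $\norm{\cdot}_{\max}$ and $\norm{\cdot}_{\min}$ for the largest and
smallest absolute entries. Index sets in subscripts select coordinates, columns,
or blocks, which keep their original labels. The $j$th coordinate vector is
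$\bm e_j$. The letters $c$ and $C$ denote positive constants that do not depend on
$n$ and may change between occurrences. We assume $p\geq n$ and put
$\tau=\sqrt{\log p/n}$.

\section{Partial Penalized Tests}\label{sec:tests}

Let $\xmat=(\xvec_1,\ldots,\xvec_n)'$ be a fixed design. The responses $y_i$ are
independent, with densities
\[
\exp\left\{\frac{y\,\xvec_i'\bvec^*-b(\xvec_i'\bvec^*)}{\phi^*}\right\}
c(y,\phi^*)
\]
from an exponential family with natural parameter space $\reals$ and fixed
dispersion $\phi^*>0$. Put $\varepsilon_i=y_i-b'(\xvec_i'\bvec^*)$,
$w_i=b''(\xvec_i'\bvec^*)$, and
$\ell_n(\bvec)=n^{-1}\sum_i\{b(\xvec_i'\bvec)-y_i\xvec_i'\bvec\}$. We test
\begin{equation}
\text{H}_0:\Cmat\bvec^*_{\Mset}=\bm t, \label{eqn:H0}
\end{equation}
where $\Cmat\in\reals^{r\times m}$ has rank $r$. Multiplying \eqref{eqn:H0} by
$(\Cmat\Cmat')^{-1/2}$ changes none of the statistics below, so we take
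$\Cmat\Cmat'=\bm I_r$. Let $\Aset$ be the support of $\bvec^*$ and define
\[
\Sset=\Aset\setminus\Mset,\qquad \Dset=\Mset\cup\Sset,\qquad s=|\Sset|,\qquad
\tilde s=\max\{|\Aset|,1\}.
\]

For a working model $\Fset\supseteq\Mset$, the full model estimator
$\hat\bvec_a$ minimizes $\ell_n$ over vectors supported on $\Fset$. The reduced
model estimator $\hat\bvec_0$ does so subject to $\Cmat\bvec_{\Mset}=\bm t$. The
Wald, score, and likelihood ratio statistics are
\begin{align*}
T_W(\Fset)&=n(\Cmat\hat\bvec_{a,\Mset}-\bm t)'
\Big(\Cmat\big[\{\nabla^2_{\Fset}\ell_n(\hat\bvec_a)\}^{-1}\big]_{\Mset,\Mset}
\Cmat'\Big)^{-1}(\Cmat\hat\bvec_{a,\Mset}-\bm t)/\hat\phi,\\
T_S(\Fset)&=n\nabla_{\Fset}\ell_n(\hat\bvec_0)'
\{\nabla^2_{\Fset}\ell_n(\hat\bvec_0)\}^{-1}\nabla_{\Fset}\ell_n(\hat\bvec_0)/\hat\phi,\\
T_L(\Fset)&=2n\{\ell_n(\hat\bvec_0)-\ell_n(\hat\bvec_a)\}/\hat\phi,
\end{align*}
where $\hat\phi$ estimates $\phi^*$. A statistic is set to zero if it is
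undefined. Each test rejects when its statistic exceeds the upper-$\alpha$
quantile $\chi^2_\alpha(r)$.

The oracle statistics correspond to $\Fset=\Dset$. Their approximate distribution
is the noncentral chi-square $\chi^2(r,\nu_n)$, where
\begin{gather*}
\Kmat=\nabla^2_{\Dset}\ell_n(\bvec^*),\qquad
\bm\Psi=\Cmat(\Kmat^{-1})_{\Mset,\Mset}\Cmat',\\
\bm h_n=\Cmat\bvec^*_{\Mset}-\bm t,\qquad
\nu_n=n\bm h_n'\bm\Psi^{-1}\bm h_n/\phi^*.
\end{gather*}

An LLA step minimizes $\ell_n$ plus a weighted $\ell_1$ penalty on
$\bvec_{\Mset^c}$. If the weights vanish on $\Fset\setminus\Mset$ and are large
enough elsewhere, it returns the estimators above. \cite{Jacobson2024} gives
conditions under which this happens with $\Fset=\Dset$. We keep the statistics
and change the rule that decides which weights vanish.

\section{A Rank-Based Selection Algorithm}\label{sec:algo}

Divide the observations, without looking at the responses, into three folds
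$\Iset_0,\Iset_1,\Iset_2$ of nearly equal size. The algorithm has tuning
constants $A_0$ and $A_1$ and uses a sequence $\omega_n\to\infty$ with
$3\leq\omega_n\leq n$. It does not need to know $s$. Ties are broken by fixed
rules throughout.

On the first fold we compute the lasso estimator
\[
\tilde\bvec=\argmin_{\bvec}\ \frac1n\sum_{i\in\Iset_0}
\{b(\xvec_i'\bvec)-y_i\xvec_i'\bvec\}+A_0\tau\norm{\bvec}_1 .
\]
For all $i\leq n$, put $\tilde w_i=b''(\xvec_i'\tilde\bvec)$. Let
$\widetilde{\bm W}=\diag\{\tilde w_i\}$ and
$\Hmat=\xmat'\widetilde{\bm W}\xmat/n$.

Each of the other folds supplies a debiased estimate of every nuisance
coefficient. For $f=1,2$ and $j\notin\Mset$, let $\vvec^{[f]}_j$ minimize
\begin{equation}
\max\big\{n\norm{\vvec}_{\max},\
\tau^{-1}\norm{\xmat'\widetilde{\bm W}\vvec-\bm e_j}_{\max}\big\} \label{eqn:LP}
\end{equation}
over $\vvec\in\reals^n$ supported on $\Iset_f$, and set
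\[
\tilde\beta^{[f]}_j=\tilde\beta_j+\sum_{i\in\Iset_f}v^{[f]}_{j,i}
\{y_i-b'(\xvec_i'\tilde\bvec)\}.
\]
The linear program \eqref{eqn:LP} is a variant of the programs of
\cite{Javanmard2014} and \cite{Athey2018}. These estimates serve only for
selection, so their inefficiency does not affect the power of the tests.

For a working model $\Fset$ and $j\notin\Fset$, define
\[
\bm\gamma_j(\Fset)=\Cmat\big(\Hmat_{\Fset,\Fset}^{-1}\Hmat_{\Fset,j}\big)_{\Mset}
\in\reals^r .
\]
By the omitted variable formula, leaving out predictor $j$ shifts
$\Cmat\hat\bvec_{a,\Mset}$ by about $\bm\gamma_j(\Fset)\beta_j^*$.
Algorithm~\ref{algo} gives the lowest thresholds to the predictors for which
$\bm\gamma_j(\Fset)$ is largest.

\begin{algorithm}[h]
\caption{Selection of the working model}\label{algo}
\begin{algorithmic}
\State Initialize $\Fset_1=\Mset$
\For{$l=1,2,\ldots$}
\State Rank the indices $j\notin\Fset_l$ by decreasing
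$\norm{\bm\gamma_j(\Fset_l)}_2$, with ranks $R_l(j)=1,2,\ldots$
\State Set $\lambda_{l,j}=A_1\sqrt{\log\{\omega_n\,l\,R_l(j)\}/n}$
\State Set $\Fset_{l+1}=\Fset_l\cup\big\{j\notin\Fset_l:
|\tilde\beta^{[1]}_j|>3\lambda_{l,j}\text{ and }
|\tilde\beta^{[2]}_j|>\lambda_{l,j}\big\}$
\State If $\Fset_{l+1}=\Fset_l$, stop and return $\hat\Fset=\Fset_l$
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm also stops and returns $\Fset_l$ if $\Hmat_{\Fset_l,\Fset_l}$ is
singular. We then compute $T_W(\hat\Fset)$, $T_S(\hat\Fset)$, and
$T_L(\hat\Fset)$ from all $n$ observations. In total, the procedure requires one
lasso fit, at most $2p$ linear programs, at most $p$ rounds of ranking, and two
low dimensional GLM fits. Every optimization problem involved is convex.

\section{Results for the Selected Model}\label{sec:selection}

\subsection{Assumptions for GLMs}

We assume that the following hold for a constant $B\geq1$.
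\begin{enumerate}[label=(B\arabic*), leftmargin=2.5\parindent]
\item\label{B1} $b''>0$ and $|b'''|\leq Bb''$ on $\reals$, and $\max_iw_i\leq B$.
\item\label{B2} $\norm{\xmat}_{\max}\leq B\sqrt{\log p}$, and for all
$\uvec\in\reals^p$ and $f=0,1,2$,
\begin{align*}
n^{-1/2}\norm{\xmat\uvec}_2&\leq B(\norm{\uvec}_2+\tau\norm{\uvec}_1),\\
\norm{\uvec}_2&\leq B\Big(\frac1n\sum_{i\in\Iset_f}w_i|\xvec_i'\uvec|
+\tau\norm{\uvec}_1\Big).
\end{align*}
\item\label{B3} $n^{-1}\sum_i(\xvec_i'\uvec)^4\leq B\norm{\uvec}_2^4$ for all
$\uvec$ supported on $\Dset$.
\item\label{B4} $(\tilde s+s\sqrt r)\log p+m=o(n^{1/2})$, $r=o(n^{1/3})$, and
$\nu_n=O(r)$.
\item\label{B5} $\norm{\bvec^*_{\Sset}}_{\min}\geq18A_1\sqrt{\log N/n}$, where
$N=\omega_nr(s+1)$.
\end{enumerate}
In all of our results, $A_0$ and $A_1$ are fixed and exceed a constant that
depends only on $B$ and $\phi^*$.

Condition \ref{B1} corresponds to (A8) and (A10) of \cite{Jacobson2024}. It holds
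for linear and logistic regression, and for Poisson regression with bounded
means. Condition \ref{B2} is a two-sided design condition of the type studied by
\cite{Raskutti2010}. Appendix~\ref{sec:conditions} verifies \ref{B2} and \ref{B3}
for sub-Gaussian predictors with a well-conditioned second moment matrix. We
impose no incoherence condition and no sparsity of the inverse information
matrix.

The bound $\nu_n=O(r)$ covers the null and all local alternatives in Jacobson's
condition (A4). The remainder of \ref{B4} is not nested with the condition
$s+m=o(n^{1/3})$ used there. It is more demanding in $\log p$. On the other hand,
for bounded $r$ it allows $s$ and $m$ to approach $n^{1/2}$, up to a factor
$\log p$, as is familiar from unpenalized likelihood theory \citep{Portnoy1988}.
Condition \ref{B5} is our only signal condition, and it does not involve
$\bvec^*_{\Mset}$.

\subsection{The initial estimators}

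The first two lemmas follow standard lines
\citep{Bickel2009, Javanmard2014}. We prove them in the form we need.

\begin{lemma}\label{lem:lasso}
Suppose that \emph{\ref{B1}--\ref{B4}} hold, and put
$\bm\Delta=\tilde\bvec-\bvec^*$. For large $n$, the eigenvalues of $\Kmat$ lie in
$[c,C]$. There is an event $\Eset_0$, determined by the fold $\Iset_0$ and with
probability tending to one, on which
\begin{gather*}
\norm{\bm\Delta}_1\leq C\tilde s\tau,\qquad
\norm{\xmat\bm\Delta}_2^2\leq C\tilde s\log p,\qquad
\norm{\xmat\bm\Delta}_{\max}\leq C\tilde s\log p/\sqrt n,\\
w_i/2\leq\tilde w_i\leq2w_i\ \text{ for all } i,\qquad
\norm{\Hmat_{\Dset,\Dset}-\Kmat}_2\leq C\tau\sqrt{\tilde s}.
\end{gather*}
\end{lemma}

\begin{lemma}\label{lem:debias}
Suppose that \emph{\ref{B1}--\ref{B4}} hold and $n$ is large. On $\Eset_0$,
conditionally on the responses in $\Iset_0$, the arrays $(\tilde\beta^{[1]}_j)_j$
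and $(\tilde\beta^{[2]}_j)_j$ are independent, and
\[
\Pr\big(|\tilde\beta^{[f]}_j-\beta^*_j|>A_1\sqrt{x/n}\big)\leq2e^{-2x}
\]
for all $j\notin\Mset$, $f=1,2$, and $1\leq x\leq n$.
\end{lemma}

\subsection{Adequacy of the selected model}

Under \ref{B5}, the algorithm may miss most of $\Sset$, so we need a substitute
for selection consistency. For $\Mset\subseteq\Fset\subseteq\Dset$, let
$\Oset=\Dset\setminus\Fset$ be the set of omitted signals. Let $\Gam_{\Fset}$ be
the $r\times|\Oset|$ matrix with columns
$\Cmat(\Kmat_{\Fset,\Fset}^{-1}\Kmat_{\Fset,j})_{\Mset}$, $j\in\Oset$. We call
such a set $\Fset$ \emph{$\eta$-adequate} if
\begin{equation}
\sqrt n\norm{\bvec^*_{\Oset}}_2^2\leq\eta,\qquad
\sqrt n\norm{\Gam_{\Fset}\bvec^*_{\Oset}}_2\leq\eta,\qquad
(s+\sqrt r)\norm{\Gam_{\Fset}}_2^2\leq\eta. \label{eqn:adequate}
\end{equation}
The first inequality keeps the likelihood nearly quadratic, and the second makes
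the omitted variable bias negligible. The third says that adding the omitted
predictors would hardly change the estimated contrasts or their variance. The set
$\Dset$ itself is $\eta$-adequate for every $\eta\geq0$.

\begin{thm}\label{thm:selection}
Suppose that \emph{\ref{B1}--\ref{B5}} hold. There is a deterministic sequence
$\eta_n\to0$ such that, with probability tending to one, Algorithm~\ref{algo}
stops within $s+1$ rounds and returns an $\eta_n$-adequate set
$\hat\Fset\subseteq\Dset$.
\end{thm}

\section{Asymptotic Results for the Tests}\label{sec:asymptotics}

We first show that all adequate models give the same tests to first order. Define
\[
\bar\uvec=n^{-1/2}\Kmat^{-1}\xmat_{\Dset}'\eps,\qquad
\bm\xi=\bm\Psi^{-1/2}(\Cmat\bar\uvec_{\Mset}+\sqrt n\,\bm h_n).
\]

\begin{lemma}\label{lem:expansion}
Suppose that \emph{\ref{B1}--\ref{B4}} hold and $\eta_n\to0$. With probability
tending to one, the reduced and full model estimators exist and are unique for
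every $\eta_n$-adequate $\Fset$. Moreover, for $T\in\{T_W,T_S,T_L\}$,
\[
\max_{\Fset\text{ $\eta_n$-adequate}}
\Big|\{\hat\phi\,T(\Fset)\}^{1/2}-\norm{\bm\xi}_2\Big|=o_p(1).
\]
\end{lemma}

Because this bound is uniform in $\Fset$, the observations used for selection can
be used again for testing. Together with Theorem~\ref{thm:selection}, it yields
our main result.

\begin{thm}\label{thm:main}
Suppose that \emph{\ref{B1}--\ref{B5}} hold and
$\hat\phi=\phi^*+o_p(r^{-1/2})$. Then for $T\in\{T_W,T_S,T_L\}$, we have
$T(\hat\Fset)^{1/2}=T(\Dset)^{1/2}+o_p(1)$ and
\[
\sup_x\big|\Pr\{T(\hat\Fset)\leq x\}-\Pr\{\chi^2(r,\nu_n)\leq x\}\big|\to0 .
\]
\end{thm}

\begin{cor}
Under the conditions of Theorem~\ref{thm:main}, each of the three tests has
rejection probability $\alpha+o(1)$ under \eqref{eqn:H0}. Under the alternative,
each has the oracle power $\Pr\{\chi^2(r,\nu_n)>\chi^2_\alpha(r)\}+o(1)$.
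\end{cor}

\begin{remark}
In logistic and Poisson regression, $\phi^*=1$ is known. In the linear model, the
residual sum of squares of an adequate model exceeds that of $\Dset$ by
$O_p(s+m)+o(\sqrt n)$. The usual variance estimator therefore has error
$O_p(n^{-1/2})$, which is sufficient. Mere consistency of $\hat\phi$ is not
sufficient when $r\to\infty$, even for the oracle test: the choice
$\hat\phi=\phi^*(1+r^{-1/4})$ shifts the statistic by about $r^{3/4}$, while its
standard deviation is of order $r^{1/2}$.
\end{remark}

\section{Lower Bounds for the Signal Strength}\label{sec:lower}

For the lower bounds we use the Gaussian linear model with $\phi^*=1$ known,
$\Mset=\{1\}$, and $\text{H}_0:\beta_1^*=0$. Let
\[
\Theta_n=\big\{\bvec^*:|\Sset|\leq s_n,\
\sqrt n\norm{\bvec^*_{\Sset}}_{\min}\geq\mu_n\big\},
\]
where the second constraint is void if $\Sset$ is empty. A sequence of possibly
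randomized tests \emph{attains the oracle on $\Theta_n$} if the following hold
along every sequence $\bvec^*\in\Theta_n$ with $\nu_n=O(1)$. Its rejection
probability is at most $\alpha+o(1)$ under the null, and at least
$\Pr\{\chi^2(1,\nu_n)>\chi^2_\alpha(1)\}-o(1)$ under the alternative. The tests
may depend on $s_n$ and $\mu_n$, and their computational cost is unrestricted.

\begin{thm}\label{thm:lower}
Fix $\alpha\in(0,1)$, and let $p\geq n^2$, $\log p=o(\sqrt n)$, and $s_n\geq1$.
There is a constant $c_\alpha>0$ such that, in each of the following cases, there
are designs for which no sequence of tests attains the oracle on $\Theta_n$:
\begin{enumerate}[label=(\alph*)]
\item $\mu_n=O(1)$;
\item $s_n\to\infty$, $s_n\log p=O(\sqrt n)$, and $\mu_n^2\leq(\log s_n)/600$;
\item $s_n\log p\geq2\sqrt n/c_\alpha$ and $\mu_n\leq c_\alpha\sqrt{\log p}$.
\end{enumerate}
These designs satisfy \emph{\ref{B1}} and \emph{\ref{B2}} with a fixed $B$. The
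conclusion persists if $\Theta_n$ is restricted to parameters at which
\emph{\ref{B3}} holds.
\end{thm}

Part (a) is the familiar obstruction to uniform inference after model selection
\citep{Leeb2005}. Part (b) is the main assertion. Its proof uses moment matching,
in the manner of \cite{CaiLow2011}, to show that many signals of size
$\mu_n/\sqrt n$ can jointly imitate a local change in $\beta_1^*$. Part (c) adapts
the sparse mixture argument of \cite{Cai2017} to a fixed design with known
variance.

To compare with Theorem~\ref{thm:main}, suppose $s_n\log p=o(\sqrt n)$. If
\[
\mu_n\to\infty\qquad\text{and}\qquad\mu_n\geq C\sqrt{\log s_n}
\]
for a large enough $C$, then \ref{B5} holds for large $n$ with
$\omega_n=\min\{n,e^{\mu_n}\}$. Our tests then attain the oracle for every design
satisfying \ref{B2} and \ref{B3}. By parts (a) and (b), both requirements on
$\mu_n$ are necessary, up to the value of $C$. By part (c), the range of $s_n$
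cannot be enlarged in order.

\section{Concluding Remarks}\label{sec:conclusion}

Matching the oracle test is easier than finding the oracle model. The signal
strength needed for the first task depends on $\log s$, and that needed for the
second on $\log p$. The classical statistics reach the lower threshold once
predictors are selected according to their effect on the hypothesis.

Our optimality results concern a single constraint and the worst case over
designs. We have not shown that the dependence on $r$ in \ref{B4} and \ref{B5} is
necessary, and particular designs may permit weaker signals. As in the theory for
LLA, the tuning constants must exceed quantities that depend on the design.

\begin{thebibliography}{99}\small

\bibitem[Antonelli et~al.(2019)]{Antonelli2019}
Antonelli, J., Parmigiani, G., and Dominici, F. (2019). High-dimensional
confounding adjustment using continuous spike and slab priors.
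\emph{Bayesian Anal.}, 14:805--828.

\bibitem[Athey et~al.(2018)]{Athey2018}
Athey, S., Imbens, G.~W., and Wager, S. (2018). Approximate residual balancing:
debiased inference of average treatment effects in high dimensions.
\emph{J. R. Stat. Soc. B}, 80:597--623.

\bibitem[Belloni et~al.(2014)]{Belloni2014}
Belloni, A., Chernozhukov, V., and Hansen, C. (2014). Inference on treatment
effects after selection among high-dimensional controls.
\emph{Rev. Econ. Stud.}, 81:608--650.

\bibitem[Bickel et~al.(2009)]{Bickel2009}
Bickel, P.~J., Ritov, Y., and Tsybakov, A.~B. (2009). Simultaneous analysis of
Lasso and Dantzig selector. \emph{Ann. Statist.}, 37:1705--1732.

\bibitem[Cai and Guo(2017)]{Cai2017}
Cai, T.~T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear
regression: minimax rates and adaptivity. \emph{Ann. Statist.}, 45:615--646.

\bibitem[Cai and Low(2011)]{CaiLow2011}
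Cai, T.~T. and Low, M.~G. (2011). Testing composite hypotheses, Hermite
polynomials and optimal estimation of a nonsmooth functional.
\emph{Ann. Statist.}, 39:1012--1041.

\bibitem[Ertefaie et~al.(2018)]{Ertefaie2018}
Ertefaie, A., Asgharian, M., and Stephens, D.~A. (2018). Variable selection in
causal inference using a simultaneous penalization method.
\emph{J. Causal Inference}, 6(1).

\bibitem[Fan et~al.(2018)]{Fan2018}
Fan, J., Liu, H., Sun, Q., and Zhang, T. (2018). I-LAMM for sparse learning:
simultaneous control of algorithmic complexity and statistical error.
\emph{Ann. Statist.}, 46:814--841.

\bibitem[Fan et~al.(2014)]{Fan2014}
Fan, J., Xue, L., and Zou, H. (2014). Strong oracle optimality of folded concave
penalized estimation. \emph{Ann. Statist.}, 42:819--849.

\bibitem[Genovese et~al.(2006)]{Genovese2006}
Genovese, C.~R., Roeder, K., and Wasserman, L. (2006). False discovery control
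with $p$-value weighting. \emph{Biometrika}, 93:509--524.

\bibitem[Ham et~al.(2026)]{Ham2026}
Ham, D., Yu, M., and Jacobson, T. (2026). Large-scale linear hypothesis testing
for high-dimensional online M-estimation. arXiv:2610.07418.

\bibitem[Jacobson(2024)]{Jacobson2024}
Jacobson, T. (2024). Strong oracle guarantees for partial penalized tests of high
dimensional generalized linear models. arXiv preprint, August 2024.

\bibitem[Javanmard and Montanari(2014)]{Javanmard2014}
Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis
testing for high-dimensional regression. \emph{J. Mach. Learn. Res.},
15:2869--2909.

\bibitem[Lan et~al.(2016)]{Lan2016}
Lan, W., Zhong, P.-S., Li, R., Wang, H., and Tsai, C.-L. (2016). Testing a single
regression coefficient in high dimensional linear models.
\emph{J. Econometrics}, 195:154--168.

\bibitem[Ledoux and Talagrand(1991)]{Ledoux1991}
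Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

\bibitem[Leeb and P\"otscher(2005)]{Leeb2005}
Leeb, H. and P\"otscher, B.~M. (2005). Model selection and inference: facts and
fiction. \emph{Econometric Theory}, 21:21--59.

\bibitem[Ning and Liu(2017)]{Ning2017}
Ning, Y. and Liu, H. (2017). A general theory of hypothesis tests and confidence
regions for sparse high dimensional models. \emph{Ann. Statist.}, 45:158--195.

\bibitem[Portnoy(1988)]{Portnoy1988}
Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential
families when the number of parameters tends to infinity.
\emph{Ann. Statist.}, 16:356--366.

\bibitem[Rai\v{c}(2019)]{Raic2019}
Rai\v{c}, M. (2019). A multivariate Berry--Esseen theorem with explicit
constants. \emph{Bernoulli}, 25:2824--2853.

\bibitem[Raskutti et~al.(2010)]{Raskutti2010}
Raskutti, G., Wainwright, M.~J., and Yu, B. (2010). Restricted eigenvalue
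properties for correlated Gaussian designs. \emph{J. Mach. Learn. Res.},
11:2241--2259.

\bibitem[Shi et~al.(2019)]{Shi2019}
Shi, C., Song, R., Chen, Z., and Li, R. (2019). Linear hypothesis testing for
high dimensional generalized linear models. \emph{Ann. Statist.}, 47:2671--2703.

\bibitem[van~de Geer et~al.(2014)]{VanDeGeer2014}
van~de Geer, S., B\"uhlmann, P., Ritov, Y., and Dezeure, R. (2014). On
asymptotically optimal confidence regions and tests for high-dimensional models.
\emph{Ann. Statist.}, 42:1166--1202.

\bibitem[Vershynin(2018)]{Vershynin2018}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University
Press.

\bibitem[Wainwright(2009)]{Wainwright2009}
Wainwright, M.~J. (2009). Information-theoretic limits on sparsity recovery in
the high-dimensional and noisy setting. \emph{IEEE Trans. Inform. Theory},
55:5728--5741.

\bibitem[Wang et~al.(2012)]{Wang2012}
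Wang, C., Parmigiani, G., and Dominici, F. (2012). Bayesian effect estimation
accounting for adjustment uncertainty. \emph{Biometrics}, 68:661--671.

\bibitem[Wasserman and Roeder(2009)]{Wasserman2009}
Wasserman, L. and Roeder, K. (2009). High-dimensional variable selection.
\emph{Ann. Statist.}, 37:2178--2201.

\bibitem[Zhang and Zhang(2014)]{Zhang2014}
Zhang, C.-H. and Zhang, S.~S. (2014). Confidence intervals for low dimensional
parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B},
76:217--242.

\bibitem[Zhu et~al.(2020)]{Zhu2020}
Zhu, Y., Shen, X., and Pan, W. (2020). On high-dimensional constrained maximum
likelihood inference. \emph{J. Amer. Statist. Assoc.}, 115:217--230.

\end{thebibliography}

\appendix

\section{Theoretical Proofs}

Throughout, $n$ is taken sufficiently large. Condition \ref{B1} gives
\begin{equation}
e^{-B|t|}\leq b''(\theta+t)/b''(\theta)\leq e^{B|t|}\qquad(\theta,t\in\reals).
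\label{eqn:ratio}
\end{equation}
With $\theta_i=\xvec_i'\bvec^*$, it follows that
\[
\log\E e^{t\varepsilon_i}
=\{b(\theta_i+\phi^*t)-b(\theta_i)-\phi^*tb'(\theta_i)\}/\phi^*\leq Ct^2
\qquad(|t|\leq1).
\]
Hence $\E|\varepsilon_i|^3\leq C$. Chernoff's bound also gives, for fixed $\vvec$
and $x>0$,
\begin{equation}
\Pr\big\{|\vvec'\eps|>C(\norm{\vvec}_2\sqrt x+\norm{\vvec}_{\max}x)\big\}
\leq2e^{-x}, \label{eqn:bernstein}
\end{equation}
where $C$ depends only on $B$ and $\phi^*$.

\subsection{Proofs for the initial estimators}

\begin{proof}[Proof of Lemma~\ref{lem:lasso}]
By \ref{B2} and the Cauchy--Schwarz inequality,
\begin{equation}
\frac1n\sum_{i\in\Iset_0}w_i(\xvec_i'\uvec)^2\geq\frac{\norm{\uvec}_2^2}{4B^3}
\qquad\text{whenever }\ \tau\norm{\uvec}_1\leq\frac{\norm{\uvec}_2}{2B}.
\label{eqn:RE}
\end{equation}
Since $\tau^2(s+m)\to0$, this applies to every $\uvec$ supported on $\Dset$.
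Together with the upper bound in \ref{B2}, it shows that the eigenvalues of
$\Kmat$ lie in $[c,C]$.

Each column of $\xmat$ has Euclidean norm at most $2B\sqrt n$, and
$\log p\leq\sqrt n$. Apply \eqref{eqn:bernstein} with $x=2\log p$. For large
$A_0$, the event
\[
\Eset_0=\Big\{\Big\lVert\frac1n\sum_{i\in\Iset_0}\xvec_i\varepsilon_i
\Big\rVert_{\max}\leq A_0\tau/2\Big\}
\]
has probability at least $1-2/p$. We work on $\Eset_0$.

Let $\mathcal U$ be the set of $\uvec$ for which the lasso objective at
$\bvec^*+\uvec$ is at most its value at $\bvec^*$. This set is closed and convex,
and it contains $\bm0$. For $\uvec\in\mathcal U$,
\begin{multline}
0\leq\frac1n\sum_{i\in\Iset_0}
\{b(\theta_i+\xvec_i'\uvec)-b(\theta_i)-b'(\theta_i)\xvec_i'\uvec\}\\
\leq\frac{A_0\tau}2\big(3\norm{\uvec_{\Aset}}_1-\norm{\uvec_{\Aset^c}}_1\big).
\label{eqn:basic}
\end{multline}
In particular, $\norm{\uvec}_1\leq4\sqrt{\tilde s}\norm{\uvec}_2$.

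Suppose that some $\uvec\in\mathcal U$ has
$\norm{\uvec}_2=25B^3A_0\tau\sqrt{\tilde s}$. Then
$\norm{\xmat\uvec}_{\max}\leq C\tilde s\log p/\sqrt n\to0$. By \eqref{eqn:ratio}
and \eqref{eqn:RE}, the middle term of \eqref{eqn:basic} is at least
$\norm{\uvec}_2^2/(16B^3)$. The right side is at most
$\frac32A_0\tau\sqrt{\tilde s}\norm{\uvec}_2$, a contradiction. By convexity,
$\mathcal U$ lies in the ball of this radius.

Therefore $\tilde\bvec$ exists, $\norm{\bm\Delta}_2\leq C\tau\sqrt{\tilde s}$, and
$\norm{\bm\Delta}_1\leq C\tilde s\tau$. The bounds on $\xmat\bm\Delta$ follow from
\ref{B2}. By \eqref{eqn:ratio}, $w_i/2\leq\tilde w_i\leq2w_i$ and
$|\tilde w_i-w_i|\leq C|\xvec_i'\bm\Delta|$. Finally, for a unit vector $\uvec$
supported on $\Dset$, \ref{B3} gives
\[
\frac1n\sum_i|\tilde w_i-w_i|(\xvec_i'\uvec)^2
\leq Cn^{-1/2}\norm{\xmat\bm\Delta}_2\leq C\tau\sqrt{\tilde s}. \qedhere
\]
\end{proof}

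\begin{proof}[Proof of Lemma~\ref{lem:debias}]
Given the responses in $\Iset_0$, the vectors $\vvec_j^{[f]}$ are fixed. The
independence claim follows because $\Iset_1$ and $\Iset_2$ are disjoint.

Consider the compact convex set of vectors $\xmat'\widetilde{\bm W}\vvec+\bm z$,
where $\vvec$ is supported on $\Iset_f$, $\norm{\vvec}_{\max}\leq2B/n$, and
$\norm{\bm z}_{\max}\leq2B\tau$. By \ref{B2} and $\tilde w_i\geq w_i/2$, its
support function satisfies
\[
2B\Big(\frac1n\sum_{i\in\Iset_f}\tilde w_i|\xvec_i'\uvec|+\tau\norm{\uvec}_1\Big)
\geq\norm{\uvec}_2\geq\bm e_j'\uvec .
\]
The set therefore contains $\bm e_j$, so the minimum of \eqref{eqn:LP} is at most
$2B$.

Write $\vvec=\vvec_j^{[f]}$. By Taylor's theorem,
$y_i-b'(\xvec_i'\tilde\bvec)=\varepsilon_i-\tilde w_i\xvec_i'\bm\Delta+q_i$ with
$|q_i|\leq C(\xvec_i'\bm\Delta)^2$. Thus
\[
\tilde\beta^{[f]}_j-\beta^*_j
=\vvec'\eps+(\bm e_j-\xmat'\widetilde{\bm W}\vvec)'\bm\Delta+\vvec'\bm q .
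\]
Uniformly in $j$, the last two terms are bounded by
\[
2B\tau\norm{\bm\Delta}_1+C\norm{\xmat\bm\Delta}_2^2/n
\leq C\tilde s\log p/n=o(n^{-1/2}).
\]
For the first term, apply \eqref{eqn:bernstein} at $2x$, using
$\norm{\vvec}_2\leq2B/\sqrt n$, $\norm{\vvec}_{\max}\leq2B/n$, and
$x/n\leq\sqrt{x/n}$.
\end{proof}

\subsection{Proof of the selection result}

\begin{proof}[Proof of Theorem~\ref{thm:selection}]
We condition on the responses in $\Iset_0$ and assume $\Eset_0$. By
Lemma~\ref{lem:lasso}, the eigenvalues of $\Hmat_{\Fset,\Fset}$ lie in $[c,C]$ for
all $\Mset\subseteq\Fset\subseteq\Dset$.

\medskip\noindent\textbf{Part 1.} We show that no null predictor is selected.
Define an \emph{ideal run} of Algorithm~\ref{algo} by replacing the requirement
$|\tilde\beta_j^{[2]}|>\lambda_{l,j}$ with the requirement $j\in\Sset$. The ideal
run stays inside $\Dset$ and stops within $s+1$ rounds. Its sets, ranks, and
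thresholds do not depend on the responses in $\Iset_2$.

Let $\Eset_1$ be the event that $|\tilde\beta_j^{[1]}-\beta_j^*|\leq|\beta_j^*|/2$
for all $j\in\Sset$. By \ref{B5} and Lemma~\ref{lem:debias} with $x=\log N$, we
have $\Pr(\Eset_1^c)\leq2s/N^2\to0$.

Let $\Eset_2$ be the event that
$|\tilde\beta_j^{[2]}-\beta_j^*|\leq\lambda_{l,j}$ for every round $l$ of the
ideal run and every $j\notin\Fset_l$. Condition also on the responses in
$\Iset_1$, which fixes the ideal run. Each rank occurs at most once per round, and
$1\leq\log\{\omega_nlR_l(j)\}\leq3\log p\leq n$. Lemma~\ref{lem:debias} then gives
\[
\Pr(\Eset_2^c)\leq\sum_{l\geq1}\sum_{R\geq1}\frac2{(\omega_nlR)^2}
\leq\frac6{\omega_n^2}\to0 .
\]

On $\Eset_1\cap\Eset_2$, the actual and ideal runs coincide. To see this, suppose
that they agree at the start of round $l$, and take $j\notin\Fset_l$.
\begin{itemize}
\item If $j\notin\Sset$, then $|\tilde\beta_j^{[2]}|\leq\lambda_{l,j}$, and
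neither run adds $j$.
\item If $j\in\Sset$ and $|\tilde\beta_j^{[1]}|\leq3\lambda_{l,j}$, neither run
adds $j$.
\item If $j\in\Sset$ and $|\tilde\beta_j^{[1]}|>3\lambda_{l,j}$, then
$|\beta_j^*|>2\lambda_{l,j}$ by $\Eset_1$. Hence
$|\tilde\beta_j^{[2]}|>\lambda_{l,j}$ by $\Eset_2$, and both runs add $j$.
\end{itemize}
For the rest of the proof we work on $\Eset_1\cap\Eset_2$.

\medskip\noindent\textbf{Part 2.} We show that omitted signals are small and have
large ranks. Let $l\leq s+1$ be the final round, and write $\Fset=\hat\Fset$,
$\Oset=\Dset\setminus\Fset$, $R_j=R_l(j)$, and $\bm\gamma_j=\bm\gamma_j(\Fset)$.
For $j\in\Oset$ we have
$|\beta_j^*|/2\leq|\tilde\beta_j^{[1]}|\leq3\lambda_{l,j}$. Since
$\omega_nl\leq N$, \ref{B5} yields
\[
18A_1\sqrt{\log N}\leq\sqrt n|\beta_j^*|\leq6A_1\sqrt{\log(NR_j)} .
\]
Consequently,
\begin{equation}
R_j\geq N^8\qquad\text{and}\qquad\sqrt n|\beta_j^*|\leq7A_1\sqrt{\log R_j}
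\qquad(j\in\Oset). \label{eqn:omitted}
\end{equation}
As $R_j\leq p$, this gives $n\norm{\bvec_{\Oset}^*}_2^2\leq Cs\log p=o(\sqrt n)$,
which is the first requirement in \eqref{eqn:adequate}.

\medskip\noindent\textbf{Part 3.} We show that a large rank forces $\bm\gamma_j$
to be small. Let $\Jset$ contain the $R$ indices ranked first in the final round.
For a unit vector $\uvec\in\reals^{\Jset}$, put
$\bm a=\Hmat_{\Fset,\Fset}^{-1}\Hmat_{\Fset,\Jset}\uvec$. Since $\Hmat$ is
positive semi-definite, \ref{B2} gives
\[
c\norm{\bm a}_2^2\leq\bm a'\Hmat_{\Fset,\Fset}\bm a
\leq\uvec'\Hmat_{\Jset,\Jset}\uvec\leq C(1+\tau\sqrt R)^2 .
\]
The matrix with columns $\bm\gamma_j$, $j\in\Jset$, maps $\uvec$ to
$\Cmat\bm a_{\Mset}$. It thus has spectral norm at most $C(1+\tau\sqrt R)$. Its
rank is at most $r$, so
$\sum_{j\in\Jset}\norm{\bm\gamma_j}_2^2\leq Cr(1+\tau\sqrt R)^2$. The term of rank
$R$ is the smallest in this sum. Therefore
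\begin{equation}
\norm{\bm\gamma_j}_2\leq C\sqrt r\,(R_j^{-1/2}+\tau)\qquad(j\notin\Fset).
\label{eqn:decay}
\end{equation}

\medskip\noindent\textbf{Part 4.} Let $\widetilde\Gam$ have columns
$\bm\gamma_j$, $j\in\Oset$. The function $R\mapsto(\log R)/R$ decreases for
$R\geq e$. Hence \eqref{eqn:omitted} and \eqref{eqn:decay} give
\begin{align*}
\sqrt n\norm{\widetilde\Gam\bvec^*_{\Oset}}_2
&\leq Cs\sqrt r\Big(\frac{\sqrt{\log N}}{N^4}+\frac{\log p}{\sqrt n}\Big),\\
(s+\sqrt r)\norm{\widetilde\Gam}_2^2
&\leq C(s+\sqrt r)\,sr\Big(\frac1{N^8}+\frac{\log p}n\Big).
\end{align*}
The terms involving $N$ tend to zero because $N=\omega_nr(s+1)$. The others tend
to zero by \ref{B4}, since $s\sqrt r\log p=o(\sqrt n)$ and
$(s+\sqrt r)\sqrt r=o(\sqrt n)$.

It remains to replace the estimated weights by the true ones. By
Lemma~\ref{lem:lasso} and the eigenvalue bounds,
$\norm{\Gam_{\Fset}-\widetilde\Gam}_2\leq C\norm{\Hmat_{\Dset,\Dset}-\Kmat}_2
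\leq C\tau\sqrt{\tilde s}$. Thus
\[
\norm{\Gam_{\Fset}-\widetilde\Gam}_2^2
\big(n\norm{\bvec_{\Oset}^*}_2^2+s+\sqrt r\big)
\leq C\,\frac{\tilde s\log p}{\sqrt n}\cdot\frac{s\log p+\sqrt r}{\sqrt n}\to0 .
\]
All of these bounds are deterministic, so \eqref{eqn:adequate} holds for a
deterministic sequence $\eta_n\to0$.
\end{proof}

\subsection{Proofs of asymptotic results for the tests}

\begin{proof}[Proof of Lemma~\ref{lem:expansion}]
All bounds in this proof are uniform over $\eta_n$-adequate sets $\Fset$.

\medskip\noindent\textbf{Part 1.} We compare the loss with a quadratic. For
$\uvec\in\reals^{\Dset}$, extended by zeros, let
\[
\mathcal L(\uvec)=n\ell_n(\bvec^*+\uvec/\sqrt n),\qquad
\mathcal Q(\uvec)=\tfrac12(\uvec-\bar\uvec)'\Kmat(\uvec-\bar\uvec).
\]
These functions have the same gradient and Hessian at $\bm0$. The vector
$\bar\uvec$ is centered with covariance $\phi^*\Kmat^{-1}$. Hence
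\begin{equation}
\E\norm{\bar\uvec}_2^2\leq C(s+m),\qquad
\E\norm{\bar\uvec_{\Sset}}_2^2\leq Cs,\qquad
\E\norm{\bm\xi}_2^2=\phi^*(r+\nu_n)\leq Cr. \label{eqn:moments}
\end{equation}

Choose $\rho=o(n^{1/4})$ such that $s+m+\eta_n\sqrt n=o(\rho^2)$, and put
$\delta_n=\rho^2/\sqrt n\to0$. If $\norm{\uvec}_2\leq\rho$, then \ref{B3} gives
$\max_i|\xvec_i'\uvec|/\sqrt n\leq C\rho n^{-1/4}\to0$. By \eqref{eqn:ratio},
H\"older's inequality, and \ref{B3},
\begin{equation}
\norm{\nabla^2\mathcal L(\uvec)-\Kmat}_2
\leq\sup_{\bm a}\frac C{n^{3/2}}\sum_i|\xvec_i'\uvec|(\xvec_i'\bm a)^2
\leq\frac{C\rho}{\sqrt n}, \label{eqn:hess}
\end{equation}
where $\bm a$ ranges over unit vectors supported on $\Dset$. Integrating from
$\bm0$ gives
\begin{equation}
\norm{\nabla\mathcal L(\uvec)-\nabla\mathcal Q(\uvec)}_2\leq C\delta_n
\qquad(\norm{\uvec}_2\leq\rho). \label{eqn:grad}
\end{equation}

\medskip\noindent\textbf{Part 2.} We locate the estimators. The full and reduced
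models on $\Fset$ correspond to the affine sets
\[
\mathcal V_a=\{\uvec:\uvec_{\Oset}=-\sqrt n\bvec^*_{\Oset}\},\qquad
\mathcal V_0=\{\uvec\in\mathcal V_a:\Cmat\uvec_{\Mset}=-\sqrt n\bm h_n\}.
\]
Both contain the point with $\uvec_{\Mset}=-\sqrt n\Cmat'\bm h_n$,
$\uvec_{\Oset}=-\sqrt n\bvec_{\Oset}^*$, and all other coordinates zero. Its
squared norm is at most $Cr+\eta_n\sqrt n=o(\rho^2)$.

For $e\in\{0,a\}$, let $\bar\uvec_e$ minimize $\mathcal Q$ on $\mathcal V_e$. By
\eqref{eqn:moments} and the eigenvalue bounds for $\Kmat$, with probability
tending to one we have $\norm{\bar\uvec_e}_2\leq\rho/2$ for both $e$ and all
adequate $\Fset$. We work on this event.

Let $\vvec$ be parallel to $\mathcal V_e$ with $\norm{\vvec}_2=C_1\delta_n$, where
$C_1$ is a large constant. Since $\vvec'\nabla\mathcal Q(\bar\uvec_e)=0$,
\eqref{eqn:grad} gives
\[
\vvec'\nabla\mathcal L(\bar\uvec_e+\vvec)
\geq\vvec'\Kmat\vvec-C\delta_n\norm{\vvec}_2>0 .
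\]
The function $\mathcal L$ is strictly convex. It therefore has a unique minimizer
$\hat\uvec_e$ on $\mathcal V_e$, and
$\norm{\hat\uvec_e-\bar\uvec_e}_2\leq C_1\delta_n$.

\medskip\noindent\textbf{Part 3.} We expand the statistics. Put
$\bm\Psi_{\Fset}=\Cmat(\Kmat_{\Fset,\Fset}^{-1})_{\Mset,\Mset}\Cmat'$, whose
eigenvalues lie in $[c,C]$. The formula for linearly constrained least squares
gives
\[
D:=\norm{\Kmat^{1/2}(\bar\uvec_0-\bar\uvec_a)}_2
=\norm{\bm\Psi_{\Fset}^{-1/2}(\Cmat\bar\uvec_{a,\Mset}+\sqrt n\bm h_n)}_2
\leq C\rho .
\]
By Part 2, \eqref{eqn:grad}, and Taylor's theorem,
\begin{align*}
\sqrt n(\Cmat\hat\bvec_{a,\Mset}-\bm t)
&=\Cmat\bar\uvec_{a,\Mset}+\sqrt n\bm h_n+O(\delta_n),\\
\sqrt n\nabla_{\Fset}\ell_n(\hat\bvec_0)
&=\Kmat_{\Fset,\Fset}(\bar\uvec_0-\bar\uvec_a)_{\Fset}+O(\delta_n),\\
\hat\phi\,T_L(\Fset)
&=(\hat\uvec_0-\hat\uvec_a)'\nabla^2\mathcal L(\uvec^\circ)(\hat\uvec_0-\hat\uvec_a).
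\end{align*}
Here the errors are measured in Euclidean norm, and $\uvec^\circ$ lies between
$\hat\uvec_0$ and $\hat\uvec_a$. The second line uses
$\nabla_{\Fset}\mathcal Q(\bar\uvec_a)=\bm0$, and the third uses
$\nabla_{\Fset}\mathcal L(\hat\uvec_a)=\bm0$.

By \eqref{eqn:hess}, each Hessian in the three statistics lies between
$1-C\rho/\sqrt n$ and $1+C\rho/\sqrt n$ times the corresponding block of $\Kmat$.
Thus, for each $T$,
\[
\{\hat\phi\,T(\Fset)\}^{1/2}=\{1+O(\rho/\sqrt n)\}\{D+O(\delta_n)\}
=D+O(\delta_n).
\]

\medskip\noindent\textbf{Part 4.} We compare $D$ with $\norm{\bm\xi}_2$. Solving
$\nabla_{\Fset}\mathcal Q(\bar\uvec_a)=\bm0$ and inverting $\Kmat$ in blocks gives
\begin{align*}
\Cmat\bar\uvec_{a,\Mset}
&=\Cmat\bar\uvec_{\Mset}+\Gam_{\Fset}(\bar\uvec_{\Oset}+\sqrt n\bvec_{\Oset}^*),\\
\bm\Psi&=\bm\Psi_{\Fset}+\Gam_{\Fset}(\Kmat^{-1})_{\Oset,\Oset}\Gam_{\Fset}' .
\end{align*}
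Since $\Oset\subseteq\Sset$, it follows that
\[
\big|D-\norm{\bm\xi}_2\big|\leq C\big(\norm{\Gam_{\Fset}}_2\norm{\bar\uvec_{\Sset}}_2
+\sqrt n\norm{\Gam_{\Fset}\bvec_{\Oset}^*}_2
+\norm{\Gam_{\Fset}}_2^2\norm{\bm\xi}_2\big).
\]
Neither $\bar\uvec_{\Sset}$ nor $\bm\xi$ depends on $\Fset$. By
\eqref{eqn:adequate} and \eqref{eqn:moments}, the right side is
$O_p(\sqrt{\eta_n})$ uniformly in $\Fset$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $U=\norm{\bm\xi}_2/\sqrt{\phi^*}$, so that $U=O_p(\sqrt r)$. By
Theorem~\ref{thm:selection}, Lemma~\ref{lem:expansion}, and the condition on
$\hat\phi$, both $T(\hat\Fset)^{1/2}$ and $T(\Dset)^{1/2}$ equal $U+o_p(1)$. This
proves the first claim.

Write $\bm\xi/\sqrt{\phi^*}=\sum_i\bm a_i\varepsilon_i+\bm d$, where $\bm d$ is
deterministic with $\norm{\bm d}_2^2=\nu_n$ and
\[
\bm a_i=(n\phi^*)^{-1/2}\bm\Psi^{-1/2}\Cmat(\Kmat^{-1}\xvec_{i,\Dset})_{\Mset}.
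\]
The sum has covariance $\bm I_r$. The $k$th coordinate of $\bm a_i$ equals
$\xvec_i'\uvec_k/\sqrt n$ for a vector $\uvec_k$ supported on $\Dset$ with
$\norm{\uvec_k}_2\leq C$. By \ref{B3}, $\sum_i\norm{\bm a_i}_2^4\leq Cr^2/n$.
H\"older's inequality then gives
$\sum_i\norm{\bm a_i}_2^3\leq Cr^{3/2}/\sqrt n\to0$.

We use the Berry--Esseen theorem for balls
\citep[Theorem~1.3 and Example~1.2]{Raic2019}. It states that if independent
centered vectors $\bm\zeta_i$ have a sum with identity covariance, then the
probability that the sum lies in any given Euclidean ball differs from the
standard normal probability by at most an absolute constant times
$\sum_i\E\norm{\bm\zeta_i}_2^3$. With $\bm Z\sim N(\bm0,\bm I_r)$, we obtain
\[
\sup_x\big|\Pr(U\leq x)-\Pr(\norm{\bm Z+\bm d}_2\leq x)\big|\to0 .
\]

The law of $\norm{\bm Z+\bm d}_2$ is a Poisson mixture of central chi
distributions. By Stirling's formula, their densities are bounded by an absolute
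constant. The last display therefore remains true when $U$ is replaced by
$U+o_p(1)$, which proves the second claim.
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Attaining the oracle is a requirement along every sequence of parameters. It thus
holds uniformly over parameters with $\nu_n\leq C$ and can be averaged over
priors. Let $\Phi$ and $\varphi$ be the standard normal distribution function and
density, and put $z_\alpha=\Phi^{-1}(1-\alpha)$. Let $\bm G$ be an $n\times p$
matrix of independent standard normal variables, with columns $\bm G_j$.

\medskip\noindent\textbf{Part 1.} We construct the design for (a) and (b). Take
$k=1$ in case (a) and $k=s_n$ in case (b), and put $\Jset=\{1,\ldots,k+1\}$. Let
$\bm Z_j$, $j\in\Jset$, be the columns of
$\bm G_{\Jset}(\bm G_{\Jset}'\bm G_{\Jset}/n)^{-1/2}$. Define
\[
\xmat_1=\bm Z_1+k^{-1/2}\sum_{j=2}^{k+1}\bm Z_j,\qquad
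\xmat_j=\begin{cases}\bm Z_j,&2\leq j\leq k+1,\\ \bm G_j,&j>k+1.\end{cases}
\]

With probability tending to one,
$\norm{\bm G_{\Jset}'\bm G_{\Jset}/n-\bm I}_2\leq C\sqrt{(k+\log n)/n}$ and every
row of $\bm G_{\Jset}$ has norm at most $C\sqrt{k+\log n}$. Since $k=O(\sqrt n)$,
each entry of $\xmat$ is then within $O(1)$ of a centered normal variable with
variance at most $2$. Moreover, $\xmat\uvec=\bm G\tilde\uvec$, where $\tilde\uvec$
agrees with $\uvec$ outside $\Jset$ and
\[
c\norm{\uvec}_2\leq\norm{\tilde\uvec}_2\leq C\norm{\uvec}_2,\qquad
\norm{\tilde\uvec}_1\leq\norm{\uvec}_1+C\sqrt k\norm{\uvec}_2 .
\]
As $\tau\sqrt k\to0$, Lemma~\ref{lem:design} applied to $\bm G$ shows that, with
probability tending to one, $\xmat$ satisfies \ref{B2} and satisfies \ref{B3} for
all parameters supported on $\Jset$. Fix such a realization.

For parameters supported on $\Jset$, the statistics $Y_j=\bm Z_j'\bm y/\sqrt n$
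are sufficient and independent. With $\psi=\sqrt n\beta_1^*$,
\begin{gather*}
Y_1\sim N(\psi,1),\qquad
Y_j\sim N(\psi/\sqrt k+\sqrt n\beta_j^*,1)\quad(2\leq j\leq k+1),\\
\nu_n=\psi^2(2-|\Sset|/k).
\end{gather*}
Under the alternative we fix $\psi>0$ so large that
\begin{equation}
\Phi(\sqrt{3/2}\,\psi-z_{\alpha/2})>\Phi(\psi-z_\alpha). \label{eqn:gap}
\end{equation}
The left side is a lower bound for the oracle power when $\nu_n\geq3\psi^2/2$. By
the Neyman--Pearson lemma, the right side bounds the power of a level $\alpha$
test whenever $(Y_2,\ldots,Y_{k+1})$ is independent of $Y_1$ and has the same law
under both hypotheses.

For (a), enlarge $\psi$ so that $\psi\geq\sup_n\mu_n$. Compare the null
$\sqrt n(\beta_1^*,\beta_2^*)=(0,\psi)$ with the alternative $(\psi,0)$. Both lie
in $\Theta_n$, the law of $Y_2$ is the same under both, and the alternative has
$\nu_n=2\psi^2$. Hence \eqref{eqn:gap} proves (a).

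\medskip\noindent\textbf{Part 2.} We prove (b). Put
\[
\mu^2=(\log k)/600,\qquad L=\lceil90\mu^2\rceil,\qquad x_0=\psi/\sqrt k .
\]
Then $\mu\geq\mu_n$. For large $n$ we also have $\mu\geq1$ and $x_0\leq\mu/L$.
Take the nodes $a_0=0$ and $a_l=\mu(1+l/L)$ for $1\leq l\leq L$. Let
$g_0,\ldots,g_L$ be the values at $x_0$ of their Lagrange basis polynomials. Then
$\sum_{l=0}^Lg_l=1$, and
\begin{equation}
\sum_{l=1}^L|g_l|\leq x_0\sum_{l=1}^L\frac{(2L)^{L-1}}{(l-1)!\,(L-l)!}
=x_0\frac{(4L)^{L-1}}{(L-1)!}\leq x_0(4e)^L=o(1/L). \label{eqn:lagrange}
\end{equation}
The last step uses $(4e)^L\leq Ck^{0.36}$.

Write $\delta_a$ for the point mass at $a$. Draw $\sqrt n\beta_j^*$,
$2\leq j\leq k+1$, independently from $\pi_0$ under the null and from $\pi_1$
under the alternative, where
\[
\pi_0=\frac12\sum_{l=0}^Lg_l\delta_{a_l}+\frac1{2L}\sum_{l=1}^L\delta_{a_l},\qquad
\pi_1=\frac12\delta_0+\frac1{2L}\sum_{l=1}^L\delta_{a_l-x_0}.
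\]
By \eqref{eqn:lagrange}, $\pi_0$ is a probability measure with
$\pi_0(\{0\})\geq1/4$. Both priors are supported on $\{0\}\cup[\mu,\infty)$, so
all resulting parameters lie in $\Theta_n$. Under the alternative,
$|\Sset|/k\to1/2$ and hence $\nu_n\to3\psi^2/2$ in probability.

Let $f_0$ and $f_1$ be the two marginal densities of $Y_j$ for $j\geq2$. Then
$f_0\geq\varphi/4$ and $f_1-f_0=\frac12\varphi*\sigma$, where
$\sigma=\delta_{x_0}-\sum_{l=0}^Lg_l\delta_{a_l}$. Let
$\sigma_q=\int x^q\,d\sigma(x)$. Interpolation is exact for polynomials of degree
at most $L$, so $\sigma_q=0$ for $q\leq L$. For $q>L$, the interpolation remainder
formula on $[0,2\mu]$ gives
\[
|\sigma_q|\leq\binom q{L+1}(2\mu)^{q-L-1}\,x_0(2\mu)^L\leq x_0(4\mu)^q .
\]
Using $\int\varphi(x-a)\varphi(x-\tilde a)/\varphi(x)\,dx=e^{a\tilde a}$,
$q!\geq(q/e)^q$, and $L\geq32e\mu^2$, we find
\[
\int\frac{(f_1-f_0)^2}{f_0}\leq\int\frac{(\varphi*\sigma)^2}\varphi
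=\sum_{q>L}\frac{\sigma_q^2}{q!}
\leq x_0^2\sum_{q>L}\Big(\frac{16e\mu^2}q\Big)^q\leq\frac{\psi^22^{-L}}k .
\]

The chi-square divergence between the two laws of $(Y_2,\ldots,Y_{k+1})$ is
therefore at most $\exp(\psi^22^{-L})-1\to0$. Their total variation distance tends
to zero as well. A test of size at most $\alpha+o(1)$ thus has average power at
most $\Phi(\psi-z_\alpha)+o(1)$ under $\pi_1$. By \eqref{eqn:gap}, it does not
attain the oracle.

\medskip\noindent\textbf{Part 3.} We prove (c). Choose $c_\alpha\in(0,1/4]$ with
\[
\alpha+c_\alpha<\Pr\{\chi^2(1,1)>\chi^2_\alpha(1)\}.
\]
Put $a=c_\alpha\tau$ and $k=\lceil\sqrt n/(c_\alpha\log p)\rceil\leq s_n$. Let
$\xmat_1=\bm G_1$ and $\xmat_j=\bm G_j+\tau\bm G_1$ for $j\geq2$. Then
$\xmat\uvec=\bm G\tilde\uvec$, where $\tilde\uvec$ differs from $\uvec$ only in
its first coordinate, by at most $\tau\norm{\uvec}_1$. By Lemma~\ref{lem:design},
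with probability tending to one, \ref{B2} holds and \ref{B3} holds whenever
$|\Sset|\leq k$.

Under the null, choose $\Sset$ uniformly among the subsets of $\{2,\ldots,p\}$ of
size $k$, and set $\beta_j^*=a$ on $\Sset$. Under the alternative, set
$\beta_1^*=ka\tau$ and all other coefficients to zero. All of these parameters lie
in $\Theta_n$. Since $\sqrt n\,ka\tau\to1$, the alternative has
$\nu_n=\{1+o(1)\}\norm{\bm G_1}_2^2/n$.

The null and alternative mean vectors differ by $a\sum_{j\in\Sset}\bm G_j$. Let
$V(\bm G)$ be the chi-square divergence of the null mixture from the alternative.
Let $\widetilde\Sset$ be an independent copy of $\Sset$, and put
$J=|\Sset\cap\widetilde\Sset|$. Averaging first over $\bm G$, we get
\begin{align*}
1+\E V(\bm G)
&=\E\exp\Big\{a^2\Big(\sum_{j\in\Sset}\bm G_j\Big)'
\Big(\sum_{j\in\widetilde\Sset}\bm G_j\Big)\Big\}\\
&=\E\big\{(1-a^2J)^2-a^4k^2\big\}^{-n/2}
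\leq e^{na^4k^2}\,\E p^{2c_\alpha^2J}.
\end{align*}
The inequality uses $a^2k\to0$ and $(1-x)^{-1/2}\leq e^x$ for $0\leq x\leq1/2$.

We have $na^4k^2\to c_\alpha^2$. The moment generating function of the
hypergeometric variable $J$ is at most that of the corresponding binomial. Hence
\[
\E p^{2c_\alpha^2J}\leq\exp\{k^2p^{1/8}/(p-1)\}\to1,
\]
because $k^2\leq Cn\leq C\sqrt p$. Thus $\E V(\bm G)\leq2c_\alpha^2$ for large
$n$, and $V(\bm G)\leq4c_\alpha^2$ with probability at least $1/2$.

Fix realizations for which this bound and the design conditions hold and
$\norm{\bm G_1}_2^2/n\to1$. The total variation distance between the null mixture
and the alternative is then at most $c_\alpha$. A test of size at most
$\alpha+o(1)$ has power at most $\alpha+c_\alpha+o(1)$, whereas $\nu_n\to1$. By
the choice of $c_\alpha$, it does not attain the oracle.
\end{proof}

\begin{remark}
The divergence calculation in Part 3 also applies with $k=1$,
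$\xmat_j=\bm G_j+\bm G_1/(c_\alpha\sqrt{\log p})$ for $j\geq2$, and the
alternative $\beta_1^*=n^{-1/2}$. Here
$\norm{\tilde\uvec-\uvec}_1=o(\norm{\uvec}_1)$, so this design satisfies the
restricted eigenvalue condition at every fixed sparsity. Yet signals of order
$\sqrt{\log p/n}$ are necessary for it, even when $s=1$. A restricted eigenvalue
condition alone therefore cannot replace \ref{B2}.
\end{remark}

\section{Discussion of Technical Conditions}\label{sec:conditions}

The next lemma verifies the design conditions for random predictors. It covers
linear and logistic regression with Gaussian predictors whose covariance
eigenvalues are bounded away from zero and infinity. It allows an intercept and
does not require bounded linear predictors. We write $\norm{\cdot}_{\psi_2}$ for
the sub-Gaussian norm.

\begin{lemma}\label{lem:design}
Suppose that the $\xvec_i$ are independent and identically distributed, with
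$\norm{\xvec_i'\uvec}_{\psi_2}\leq C\norm{\uvec}_2$ and
$\E(\xvec_i'\uvec)^2\geq c\norm{\uvec}_2^2$ for all $\uvec$. Suppose also that
\emph{\ref{B1}} holds almost surely, that $\norm{\bvec^*}_2=O(1)$ or the model is
linear, and that $m+(s+1)\log p=O(\sqrt n)$. Then there is a constant $B$ such
that, with probability tending to one, \emph{\ref{B2}} holds and \emph{\ref{B3}}
holds simultaneously for all sets $\Sset$ of size at most $s$.
\end{lemma}

\begin{proof}
The bound on $\norm{\xmat}_{\max}$ follows from a union bound.

For the other upper bounds we use Talagrand's comparison theorem
\citep[Theorems~8.5.5 and~8.6.1]{Vershynin2018}. It states that a process with
sub-Gaussian increments in the Euclidean metric has oscillation at most a constant
times the Gaussian width of its index set plus $t$ times the diameter, with
probability at least $1-2e^{-t^2}$.

Fix $q\in\{2,4\}$ and a set $\Jset$. Apply the theorem to
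$\vvec'(\xmat-\E\xmat)\uvec$, where $\uvec$ ranges over the Euclidean unit ball of
$\reals^{\Jset}$ and $\vvec$ over the unit ball of the norm dual to $\ell_q$. The
increments are sub-Gaussian because the rows are independent and
$\norm{\vvec}_2\leq1$. Since $\norm{\E\xvec_i}_2\leq C$, we obtain, with
probability at least $1-2e^{-t^2}$,
\begin{equation}
\norm{\xmat\uvec}_q\leq C(n^{1/q}+|\Jset|^{1/2}+t)\norm{\uvec}_2
\quad\text{for all $\uvec$ supported on $\Jset$}. \label{eqn:chevet}
\end{equation}
Take $q=4$ and $t^2=(s+1)\log p$. A union bound over $\Sset$ gives \ref{B3}.

Next take $q=2$, $k=\lceil\tau^{-2}\rceil$, and $t^2=2k\log p$. A union bound in
\eqref{eqn:chevet} gives $\norm{\xmat\uvec}_2\leq C\sqrt n\norm{\uvec}_2$ for all
$k$-sparse $\uvec$. Split an arbitrary $\uvec$ into blocks of $k$ coordinates in
decreasing order of magnitude. The Euclidean norms of the blocks sum to at most
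$\norm{\uvec}_2+\norm{\uvec}_1/\sqrt k$. This proves the first inequality in
\ref{B2}.

For the second inequality, the Paley--Zygmund inequality gives constants
$c_1,c_2>0$ with $\Pr(|\xvec_i'\uvec|\geq c_1\norm{\uvec}_2)\geq2c_2$ for all
$\uvec$. There is also a constant $c_3>0$ with $\Pr(w_i<c_3)\leq c_2$, because
either $\xvec_i'\bvec^*$ is bounded in probability or $w_i=1$. Hence
$\E(w_i|\xvec_i'\uvec|)\geq c\norm{\uvec}_2$. Let
\[
Z_f=\sup_{\norm{\uvec}_1\leq1}\Big|\frac1n\sum_{i\in\Iset_f}
\big\{w_i|\xvec_i'\uvec|-\E(w_i|\xvec_i'\uvec|)\big\}\Big|,
\]
and let $\sigma_i$ be independent random signs. Symmetrization and the contraction
inequality \citep[Theorem~4.12]{Ledoux1991} give, for $t>0$,
\[
\E e^{tZ_f}\leq\E\exp\Big(4t\Big\lVert\frac1n\sum_{i\in\Iset_f}\sigma_iw_i\xvec_i
\Big\rVert_{\max}\Big)\leq2p\,e^{Ct^2/n}.
\]
Thus $Z_f\leq C\tau$ with probability tending to one. By homogeneity,
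\[
\frac1n\sum_{i\in\Iset_f}w_i|\xvec_i'\uvec|\geq c\norm{\uvec}_2-C\tau\norm{\uvec}_1
\qquad\text{for all }\uvec,
\]
which completes the proof.
\end{proof}

\end{document}
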